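# The Value of $b$ Bits of Side Information in Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information can make differentially private training more accurate, but how much a given amount of it can help has been unknown. We answer this for convex Lipschitz losses on the $d$-dimensional Euclidean ball. The learner has $n$ private samples, public randomness, and $b$ arbitrary bits about the data distribution. Let $L=\ln(1/\delta)$ and $B=b+L$. Assume that $\varepsilon\le1$, $\delta\le n^{-2}$, $n$ exceeds a constant, and $B$ is at most a small constant fraction of $d$. If $B\le n\varepsilon^2$, side information improves the minimax excess risk by at most a factor $O(\sqrt L)$. If $B\ge n\varepsilon^2$, the minimax excess risk at confidence $0.99$ is
$$\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac dB}\Big(\tfrac1{\sqrt n}+\tfrac{L}{n\varepsilon}\Big)\Big\}\Big).$$
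Above the threshold, the length of the side information therefore divides the dimension, even though the side information alone cannot give nontrivial accuracy. We also determine the rate for empirical risk up to constants. Our optimal algorithm is not efficient. For constant $\varepsilon$ and $b\ge\max\{n,d^{1-c_0}\}$, where $c_0>0$ is an absolute constant, a polynomial-time learner attains the rate up to logarithmic factors.

## 1 Introduction

The cost of differential privacy (DP) grows with the number of model parameters. For convex Lipschitz losses, the optimal excess risk is of order $1/\sqrt n+\sqrt{d\ln(1/\delta)}/(n\varepsilon)$ (Bassily et al., 2014; 2019). Private learning thus needs at least about $\sqrt d$ samples, while non-private learning does not depend on $d$.

Li et al. (2022) proposed narrowing this gap with *non-sensitive side information*. Their method, AdaDPS, obtains it from public samples or from general knowledge about the data. In one of their experiments, the frequencies of 10,000 tokens substantially improve a model with five million parameters. The side information there is far shorter than the model, which raises a basic question:

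> How much of the cost of privacy can $b\ll d$ bits of side information remove, if they are chosen and used as well as possible?

One might expect almost no gain in the worst case. A $b$-bit string can describe about $b$ coordinates of the solution, leaving $d-b$ to be learned privately. We show that this intuition is correct for pure DP and wrong for approximate DP, where the relevant quantity is $d/b$.

The private data already locate a good model. The difficulty is that the particular model chosen reveals which records were used. A short hint can single out one good model that does not depend on those records, and the learner can then release it with no added noise. We study two kinds of hint.

**Side Information About the Distribution.** The hint is a function of the data distribution, so it says nothing about which individuals were sampled. Its value has a threshold at $b\approx n\varepsilon^2$. Above the threshold, and apart from a term that matters only for very small $\varepsilon$, excess risk $\alpha$ requires $\Theta(d/(b\alpha^2))$ samples. For example, take constant $\alpha$ and $\varepsilon$, and $\delta=n^{-2}$. Then $d^{0.9}$ bits reduce the sample size from about $d^{0.5}$ to $d^{0.1}$.

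**Side Information About the Dataset.** The hint is a $b$-bit statistic of the training set that has been designated non-sensitive. The learner is private given the hint, but the hint itself is not protected. In this setting there is no threshold at $n\varepsilon^2$.

Our contributions are as follows. The first three use the parameter ranges stated in the abstract.

- We introduce **HintOpt**, whose side information is a hash of a sample from a Gibbs distribution. It handles all convex Lipschitz losses and remains private when the hint is wrong.
- We prove lower bounds against every $b$-bit hint. They match our upper bounds up to constants for empirical risk, and for population risk above the threshold. Below the threshold they match up to $O(\sqrt L)$.
- We allow public samples as well. When $\varepsilon\ge L/\sqrt n$, it is optimal up to $O(\sqrt L)$ either to use only the public samples or to ignore them.
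- Using polar codes, we give a polynomial-time learner. It is optimal up to logarithmic factors for constant $\varepsilon$ and $\max\{n,d^{1-c_0}\}\le b\ll d$.

## 2 Related Work

**Side information and public data.** Li et al. (2022) and Asi et al. (2021) use knowledge of gradient geometry to shape clipping and noise. Li et al. (2023) and Ganesh et al. (2025) estimate that geometry during training. These gains depend on anisotropic gradients, which we do not assume. Ullah et al. (2024) show that with $m$ public samples the worst-case rate is, up to logarithms, $\min\{1/\sqrt m,\ 1/\sqrt n+\sqrt d/(n\varepsilon)\}$. Combining public and private samples therefore does no better than the better source alone. A short hint behaves differently: together with the private sample, it can be polynomially better than either alone.

**Coding and correlated sampling.** Hashing a quantized point for a receiver who holds a nearby point is the idea of Wyner and Ziv (1976). It also underlies secure sketches (Dodis et al., 2008) and the sampling protocol of Braverman and Rao (2011). We use the Poisson functional representation of Li and El Gamal (2018). Our decoding estimate is a version of the Poisson matching lemma (Li and Anantharam, 2021) that holds simultaneously under all small deletions of records. Bun et al. (2023) use correlated sampling to relate privacy and replicability. Polar codes were applied to Wyner–Ziv coding by Korada and Urbanke (2010), and to channel simulation by Sriramu et al. (2024).

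**Privacy tools.** The regularized Gibbs distribution comes from Gopi et al. (2022). Our release step follows propose-test-release (Dwork and Lei, 2009) and methods based on stability under deletions (Kohli and Laskowski, 2023; Linder et al., 2025). The lower bounds build on fingerprinting (Bun et al., 2014; Dwork et al., 2015), record duplication (Steinke and Ullman, 2016), and mutual-information bounds on selection bias (Russo and Zou, 2016; Xu and Raginsky, 2017).

## 3 Preliminaries and Setup

Let $\mathcal W$ be the unit Euclidean ball in $\mathbb R^d$. A record is a convex $1$-Lipschitz function on $\mathcal W$, and a dataset is $X=(f_1,\dots,f_n)$. For a distribution $P$ over records, write $F=\mathbb E_{f\sim P}f$. Write $\hat F=\frac1n\sum_i f_i$.

**Definition 1** (Differential privacy; Dwork et al., 2006). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]+\delta$ for every event $O$ and all datasets $X,X'$ that differ in one record.

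**Definition 2** (Scheme with $b$ bits of side information). A scheme has three parts:

- a public random seed $\omega$, independent of the problem;
- a hint $a=a(P,\omega)\in\{0,1\}^b$;
- a learner $\hat w=\mathcal M(X,a,\omega)\in\mathcal W$ that is $(\varepsilon,\delta)$-DP in $X$ for every fixed $(a,\omega)$.

Let $\mathcal E_{\rm pop}(b)$ be the infimum of all $\alpha$ for which some scheme satisfies
$$\Pr[F(\hat w)-\min F\le\alpha]\ge0.99\qquad\text{for every }P,\text{ where }X\sim P^n.$$
Define $\mathcal E_{\rm emp}(b)$ in the same way, with $a=a(X,\omega)$, with $\hat F$ in place of $F$, and with the guarantee required for every $X$.

**Notations.** Throughout, $L=\ln(1/\delta)$, $B=b+L$, and $R=\lceil4L/\varepsilon\rceil+2$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For $T\subseteq[n]$, let $\hat F_T=\frac1n\sum_{i\in T}f_i$. Given $k>0$ and a convex function $G$, define
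$$\Phi_G(w)=kG(w)+\tfrac d2\|w\|^2,$$
and let $\pi_G$ be the distribution on $\mathcal W$ with density proportional to $e^{-\Phi_G}$.

## 4 HintOpt: Private Optimization with a Short Hint

The seed specifies a list of candidate models, each with a random priority and a random $b$-bit label. The hint is the label of the best candidate under a target objective $G$. The learner searches among the candidates with that label. It releases the winner only if the choice is stable under deleting records.

---

**Algorithm 1: HintOpt** (for $n>R$)

**Seed.** Independent uniform points $W_1,W_2,\ldots\in\mathcal W$; arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process; independent uniform labels $\ell_1,\ell_2,\ldots\in\{0,1\}^b$.

**Hint.** Let $J=\arg\min_j\{\Phi_G(W_j)+\ln T_j\}$ and set $a=\ell_J$.

**Learner.**

1. For $T\subseteq[n]$, define $j(T)=\arg\min_{j:\ell_j=a}\{\Phi_{\hat F_T}(W_j)+\ln T_j\}$.
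2. For each $j$, define
$$\Delta_j=\min\big\{n-|S|:\ S\subseteq[n],\ \ j(T)=j\text{ for all }T\subseteq S\text{ with }|T|\ge n-R\big\}.$$
3. Let $\hat\jmath$ minimize $\Delta_j$. If $\Delta_{\hat\jmath}+\mathrm{Lap}(1/\varepsilon)\le R/4$, output $W_{\hat\jmath}$. Otherwise output $0$.

---

Ties are broken by index. The minima exist outside a null set of seeds, which we discard, because each $\Phi$ is bounded on $\mathcal W$ and $T_j\to\infty$. We set $k=\sqrt{bd}/(100\rho)$, with $G$ and $\rho$ chosen as follows.

**Option 1 (Hint About the Distribution).** Take $G=F$ and $\rho=1/\sqrt n+R/n$.

**Option 2 (Hint About the Dataset).** Take $G=\hat F$ and $\rho=R/n$.

**Privacy guarantees.** Privacy does not depend on how the hint was produced.

**Theorem 1.** *For every fixed hint and seed, the learner in Algorithm 1 is $(\varepsilon,\delta)$-DP.*

### 4.1 Intuition for $d/b$

The following heuristic is not used in the proofs. Suppose we estimate a mean $\mu$ by the nearest point of a random codebook, and that this point is at distance $\alpha$ from $\mu$. Sampling and deleting records move the learner's estimate of $\mu$ by about $\rho$. This movement is nearly orthogonal to the direction of the codeword, so the distance to the codeword grows only to $\sqrt{\alpha^2+\rho^2}$. The number of competing codewords is then about
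$$(1+\rho^2/\alpha^2)^{d/2}\approx\exp\big(d\rho^2/(2\alpha^2)\big).$$
A $b$-bit label eliminates all of them once $\alpha\gtrsim\rho\sqrt{d/b}$.

## 5 Convergence Analysis

We state the minimax rates first, followed by the upper and lower bounds that imply them. Proofs are in Appendices A and B.

**Assumption 1.** $n\ge C$, $\ 0<\varepsilon\le1$, and $0<\delta\le n^{-2}$.

**Assumption 2.** $B\le d/C$.

**Theorem 2** (Minimax rates). *Let Assumptions 1 and 2 hold.*

*(a) If $B\ge n\varepsilon^2$, then*
$$\mathcal E_{\rm pop}(b)\asymp\min\Big\{1,\ \sqrt{\frac dB}\Big(\frac1{\sqrt n}+\frac L{n\varepsilon}\Big)\Big\}.$$

*(b) If $B\le n\varepsilon^2$, then*
$$\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\Big\}\lesssim\mathcal E_{\rm pop}(b)\lesssim\min\Big\{1,\frac1{\sqrt n}+\frac{\sqrt{dL}}{n\varepsilon}\Big\}.$$

*(c) In both cases,*
$$\mathcal E_{\rm emp}(b)\asymp\min\Big\{1,\ \sqrt{\frac dB}\,\frac L{n\varepsilon}\Big\}.$$

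At $b=0$, part (c) is the classical rate $\sqrt{dL}/(n\varepsilon)$. A hint replaces $d$ in that rate by $d/(1+b/L)$.

### 5.1 Upper Bound

**Theorem 3.** *Let Assumption 1 hold, and suppose $n>R$ and $CL\le b\le d$. Under either option, Algorithm 1 satisfies, with probability at least $0.99$,*
$$\hat w=W_J\qquad\text{and}\qquad G(\hat w)-\min G\lesssim\rho\sqrt{d/b}.$$

Under Option 1, $W_J$ depends only on $P$ and the seed. The private sample is needed to find this model, but it does not affect which model is found.

### 5.2 Lower Bounds

The first lower bound also gives the learner $m$ independent public samples from $P$. No privacy is required for those samples.

**Theorem 4.** *Let $\varepsilon\le1$, $\delta\le1/n$, and $b\le d/200$. With $m\ge0$ public samples,*
$$\mathcal E_{\rm pop}(b)\gtrsim\min\Big\{\frac1{\sqrt{m+1}},\ \frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon+\sqrt{bn}}\Big\}.$$

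The main step adds samples that the learner never sees. For a suitable number of them, the hint carries at most $b/n$ bits about any one sample given the rest. Its effect on a fingerprinting attack is then comparable to increasing $\varepsilon$ by $\sqrt{b/n}$, which explains the threshold $b=n\varepsilon^2$.

Taking $n=1$ and $m=0$ shows that the hint alone leaves constant excess risk. When $\varepsilon\ge L/\sqrt n$, Theorem 2 matches the second term of the minimum up to $O(\sqrt L)$. SGD on the public samples matches the first.

**Theorem 5.** *Under Assumptions 1 and 2, both $\mathcal E_{\rm pop}(b)$ and $\mathcal E_{\rm emp}(b)$ are $\gtrsim\min\{1,\sqrt{d/B}\cdot L/(n\varepsilon)\}$.*

**Proof of Theorem 2.** Without a hint, known algorithms have expected excess risk $O(1/\sqrt n+\sqrt{dL}/(n\varepsilon))$ for $F$ and $O(\sqrt{dL}/(n\varepsilon))$ for $\hat F$ (Bassily et al., 2019; Gopi et al., 2022). With Markov's inequality, these give the upper bound in (b), and those in (a) and (c) when $b<CL$. When $b\ge CL$, we have $B\asymp b$ and use Theorem 3. The output $0$ has excess risk at most $1$, which gives the truncation at $1$ and covers $n\le R$.

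The lower bounds follow from Theorems 4 and 5 with $m=0$. Indeed, $n\varepsilon+\sqrt{bn}$ is at most $2\sqrt{Bn}$ in case (a) and at most $2n\varepsilon$ in case (b). ∎

The gain requires $\delta>0$. Under pure DP, the usual packing bound survives a hint of linear length.

**Proposition 6.** *If $\delta=0$, $d\ge C$, and $b\le d/32$, then $\mathcal E_{\rm pop}(b)\gtrsim\min\{1,d/(n\varepsilon)\}$.*

## 6 A Polynomial-Time Learner

Algorithm 1 searches over exponentially many candidates and subsets. In a polynomial range of hint lengths, polar codes can replace the random codebook. We measure time in subgradient evaluations and real arithmetic operations, including elementary functions.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold, and suppose $d\ge\max\{C,n\varepsilon\}$ and $d^{1-c_0}\le b\le d$. Then there is a scheme with $b$ bits of side information whose learner runs in time polynomial in $n$ and $d$, and which satisfies, with probability at least $0.99$,*
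$$F(\hat w)-\min F\lesssim\sqrt{\frac{dL}{bn\varepsilon}}\,\ln^{3/2}d.$$
*The hint is computed in polynomial time from $O(\ln d)$ minimizers of regularized population objectives.*

For constant $\varepsilon$ and $b\ge n$, this is within $O(\sqrt L\ln^{3/2}d)$ of Theorem 2(a). The proof is in Appendix C.

## 7 Conclusion

We determined how much a short string of side information can help in private convex optimization over the Euclidean ball. Below about $n\varepsilon^2$ bits, a hint about the distribution is nearly useless in the worst case. Above that length, the optimal error decreases as $b^{-1/2}$ until $b$ is a constant fraction of $d$.

Our optimal hints are designed for the task, and we do not claim that natural statistics such as token frequencies attain these rates. Two questions remain open: the factor $\sqrt L$ below the threshold, and efficient algorithms for all hint lengths and all $\varepsilon$.

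## References

- Aminian, Bu, Toni, Rodrigues, Wornell. An exact characterization of the generalization error for the Gibbs algorithm. NeurIPS, 2021.
- Arıkan. Source polarization. ISIT, 2010.
- Asi, Duchi, Fallah, Javidbakht, Talwar. Private adaptive gradient methods for convex optimization. ICML, 2021.
- Bassily, Feldman, Talwar, Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
- Bassily, Smith, Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- Bobkov, Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- Braverman, Rao. Information equals amortized communication. FOCS, 2011.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, Sorrell. Stability is stable. STOC, 2023.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
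- de Klerk, Laurent. Comparison of Lasserre's measure-based bounds for polynomial optimization to bounds obtained by simulated annealing. Math. Oper. Res., 2018.
- Dodis, Ostrovsky, Reyzin, Smith. Fuzzy extractors. SIAM J. Comput., 2008.
- Dwork, Lei. Differential privacy and robust statistics. STOC, 2009.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- Dwork, Smith, Steinke, Ullman, Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- Feldman, Koren, Talwar. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
- Ganesh, McMahan, Thakurta. On design principles for private adaptive optimizers. arXiv:2507.01129, 2025.
- Gopi, Lee, Liu. Private convex optimization via exponential mechanism. COLT, 2022.
- Kohli, Laskowski. Differential privacy for black-box statistical analyses. PoPETs, 2023.
- Korada, Urbanke. Polar codes are optimal for lossy source coding. IEEE Trans. Inf. Theory, 2010.
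- C. T. Li, Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
- C. T. Li, El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- T. Li, Zaheer, Liu, Reddi, McMahan, Smith. Differentially private adaptive optimization with delayed preconditioners. ICLR, 2023.
- T. Li, Zaheer, Reddi, Smith. Private adaptive optimization with side information. ICML, 2022.
- Linder, Raskhodnikova, Smith, Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.
- Nissim, Raskhodnikova, Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- Russo, Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- Shalev-Shwartz, Shamir, Srebro, Sridharan. Stochastic convex optimization. COLT, 2009.
- Sriramu, Barsz, Polito, Wagner. Fast channel simulation via error-correcting codes. NeurIPS, 2024.
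- Steinke, Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- Ullah, Menart, Bassily, Guzmán, Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.
- Wyner, Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory, 1976.
- Xu, Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

## Appendix A: Privacy and Convergence of HintOpt

### A.1 Proof for Theorem 1

**Lemma 1.** *Suppose each score $\Delta_j(X)\in\mathbb Z_{\ge0}$ changes by at most $1$ between neighboring datasets, and that $\Delta_j+\Delta_{j'}\ge R+1$ whenever $j\ne j'$. Then Step 3 of Algorithm 1 is $(\varepsilon,\delta)$-DP. If some $\Delta_j\le R/8$, it releases candidate $j$ with probability at least $1-\sqrt\delta$.*

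*Proof.* Let $\Delta=\min_j\Delta_j$, which has sensitivity $1$. If neighbors $X,X'$ select the same minimizer, their outputs are the same post-processing of a Laplace mechanism.

Suppose they select different minimizers $j,j'$. Then
$$\Delta(X)+\Delta(X')+1\ge\Delta_j(X)+\Delta_{j'}(X)\ge R+1,$$
so both minima are at least $(R-1)/2$. Each dataset passes the test with probability at most $\frac12e^{-\varepsilon(R-2)/4}\le\delta/2$. The output distributions are therefore within total variation $\delta$.

Finally, a score of at most $R/8$ is the unique minimum, and it fails the test with probability at most $e^{-\varepsilon R/8}\le\sqrt\delta$. ∎

We check the hypotheses for Algorithm 1. Suppose $X,X'$ differ in record $i$. If $S$ is feasible in the definition of $\Delta_j(X)$, then $S\setminus\{i\}$ is feasible for $\Delta_j(X')$. This gives sensitivity $1$.

If $\Delta_j+\Delta_{j'}\le R$, the intersection $T$ of the two optimal sets has size at least $n-R$. Hence $j=j(T)=j'$. ∎

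### A.2 Proof for Theorem 3

We use two standard facts, valid for every convex $G$.

**(F1)** Since $\Phi_G$ is $d$-strongly convex, every $1$-Lipschitz $h$ satisfies
$$\mathbb E_{\pi_G}\exp\big(\theta(h-\mathbb E_{\pi_G}h)\big)\le e^{\theta^2/(2d)}\quad\text{for all }\theta$$
(Bobkov and Ledoux, 2000). In particular, $\operatorname{Var}_{\pi_G}h\le1/d$.

**(F2)** $\mathbb E_{\pi_G}\Phi_G\le\min\Phi_G+d$ (de Klerk and Laurent, 2018). Hence $\mathbb E_{\pi_G}G-\min G\le3d/(2k)$.

Write $\pi=\pi_G$, $\hat\pi=\pi_{\hat F}$, and $\mathsf K=\mathrm{KL}(\pi\|\hat\pi)$. Under Option 2, $\mathsf K=0$.

**Lemma 2.** *Under Option 1, $\mathbb E_X\mathsf K\le2k^2/(nd)$.*

*Proof.* We relate the symmetrized divergence to the generalization error, as in Aminian et al. (2021). Since $\ln(d\pi/d\hat\pi)=-k(F-\hat F)+\text{const}$,
$$\mathsf K\le\mathrm{KL}(\pi\|\hat\pi)+\mathrm{KL}(\hat\pi\|\pi)=k\,\mathbb E_{\hat\pi}(F-\hat F)-k\,\mathbb E_\pi(F-\hat F).$$
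The last term has mean zero over $X$. Let $\hat\pi^{(i)}$ be the Gibbs distribution after replacing $f_i$ by an independent copy $f_i'$. Then
$$\mathbb E\,\mathbb E_{\hat\pi}(F-\hat F)=\frac1n\sum_i\mathbb E\big[\mathbb E_{\hat\pi^{(i)}}f_i-\mathbb E_{\hat\pi}f_i\big].$$
Interpolate linearly between the two empirical objectives. Every intermediate objective is convex. The derivative of the Gibbs mean of $f_i$ along this path is $-\frac kn\operatorname{Cov}(f_i,f_i'-f_i)$. By (F1), its absolute value is at most $2k/(nd)$. ∎

**Lemma 3.** *Fix $X$, and let $\Gamma=\ln(2n)+k^2R^2/(2n^2d)$. Over the seed, $W_J\sim\pi$ and*
$$\Pr[\Delta_J\ne0]\le\frac{4\mathsf K+4\Gamma+2}{b}+e^{-b/6}.$$

*Proof.* Let $\pi'$ be the density of $\pi$ with respect to the uniform distribution, and set $\tau_j=T_j/\pi'(W_j)$. By the mapping theorem, the points $(W_j,\tau_j)$ form a Poisson process of intensity $\pi\otimes\mathrm{Leb}$. The index $J$ minimizes $\tau_j$. Thus $W_J\sim\pi$ and $\tau_J\sim\mathrm{Exp}(1)$ are independent. Given this point and its label, the other points with the same label form a Poisson process of intensity $2^{-b}\pi\otimes\mathrm{Leb}$ on $\{\tau>\tau_J\}$.

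Define
$$g=\ln\frac{d\pi}{d\hat\pi},\qquad\bar f_i=f_i-\mathbb E_{\hat\pi}f_i,\qquad A(w)=\frac{kR}n\max_i|\bar f_i(w)|.$$
Summing (F1) over the $2n$ functions $\pm\bar f_i$ gives $\mathbb E_{\hat\pi}e^A\le e^\Gamma$.

Up to a constant independent of $j$, the quantity minimized by $j(T)$ is
$$\ln\tau_j+g(W_j)-\frac kn\sum_{i\notin T}\bar f_i(W_j).$$
When $|T|\ge n-R$, the last term is at most $A(W_j)$ in absolute value. So if $\Delta_J\ne0$, some $j\ne J$ with label $a$ satisfies
$$\tau_j\le\tau_J\exp\big(g(W_J)+A(W_J)-g(W_j)+A(W_j)\big).$$
This condition no longer involves $T$. Given $(W_J,\tau_J)$, the expected number of such $j$ is at most
$$2^{-b}\tau_J\,e^{g(W_J)+A(W_J)}\,\mathbb E_\pi e^{-g+A}\le2^{-b}\tau_J\,e^{g(W_J)+A(W_J)+\Gamma}.$$

We have $\mathbb E_\pi g_+\le\mathsf K+1$, because $\mathbb E_\pi g_-\le\mathbb E_\pi e^{-g}=1$. The Donsker–Varadhan inequality gives $\mathbb E_\pi A\le\mathsf K+\Gamma$. By Markov's inequality, $g_+(W_J)+A(W_J)+\Gamma$ exceeds $b/2$ with probability at most $(4\mathsf K+4\Gamma+2)/b$. Otherwise, averaging over $\tau_J$ bounds the failure probability by $2^{-b}e^{b/2}\le e^{-b/6}$. ∎

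Our choice of $k$ gives $\mathbb E\mathsf K\le2\cdot10^{-4}b$ and $\Gamma\le\ln(2n)+10^{-4}b/2$. Since $b\ge CL\ge C\ln n$, Lemma 3 yields $\Pr[\Delta_J\ne0]\le0.003$.

When $\Delta_J=0$, Lemma 1 shows that $W_J$ is released except with probability $\sqrt\delta\le0.002$. By (F2) and Markov's inequality, $G(W_J)-\min G\le300d/k$ except with probability $0.005$. Finally, $d/k=100\rho\sqrt{d/b}$. ∎

## Appendix B: Lower Bounds

Theorems 4 and 5 use the same prior. Fix $\kappa\ge1$. Draw the coordinates of $p\in[-1,1]^d$ independently, with $(1+p_j)/2\sim\mathrm{Beta}(\kappa,\kappa)$. Given $p$, draw independent vectors $x^1,x^2,\ldots\in\{\pm1\}^d$ with independent coordinates and mean $p$. Associate with $x$ the $1$-Lipschitz loss $-\langle x,w\rangle/\sqrt d$.

For $N$ such vectors, let $x^{-i}$ denote all but the $i$th. The posterior mean of $p$ is $\mu_N=\sum_{i\le N}x^i/(N+2\kappa)$. Define
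$$\xi^i=x^i-\mathbb E[x^i\mid x^{-i}]=x^i-\frac{\sum_{l\ne i}x^l}{N-1+2\kappa}.$$
Summing over $i$ gives
$$\sum_{i\le N}\xi^i=\frac{2\kappa}{N-1+2\kappa}\sum_{i\le N}x^i.\tag{1}$$
Given $x^{-i}$, the coordinates of $\xi^i$ are independent and centered, and each lies in an interval of length $2$. So for fixed $w\in\mathcal W$, the variable $\langle\xi^i,w\rangle$ is conditionally $1$-sub-Gaussian. It is also bounded by $2\sqrt d$ in absolute value.

We prove each bound for an arbitrary fixed seed, and then average over the seed.

### B.1 Proof for Theorem 4

Let $P$ be the law of the loss given $p$, so that the hint $a$ is a function of $p$. Put $v=\mathbb Ep_1^2=1/(2\kappa+1)$.

**Step 1: Add unseen samples.** By the chain rule,
$$\sum_{N=n+m}^{2n+m-1}I(a;x^N\mid x^1,\dots,x^{N-1})\le b\ln2.$$
Choose $N$ whose term, denoted $I$, is at most $b/n$. The learner receives $n$ of the $N$ samples as private data and $m$ as public data. Fewer than $n$ remain unseen. The samples are exchangeable jointly with $a$, so $I(a;x^i\mid x^{-i})=I$ for every $i\le N$.

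Suppose $w'\in\mathcal W$ is a function of $a$, $x^{-i}$, and independent coins. Let $Z'=\langle\xi^i,w'\rangle$. Condition on $x^{-i}$ and the coins, and compare the joint law of $(a,x^i)$ with the product of its marginals. For $\theta>0$, Donsker–Varadhan gives
$$\theta\,\mathbb EZ'\le I+\theta^2/2,\qquad\theta\,\mathbb E|Z'|\le I+\ln2+\theta^2/2.$$
Optimizing over $\theta$,
$$\mathbb EZ'\le\sqrt{2I},\qquad\mathbb E|Z'|\le\sqrt{2I+2}.\tag{2}$$

**Step 2: Bound the correlations $Z_i=\langle\xi^i,\hat w\rangle$.** For an unseen sample, (2) applies directly.

For a private sample, let $w'$ be the output with the same hint after replacing that record by the zero loss. Condition on $p$ and all $N$ samples, which fixes $a$ and $\xi^i$. Applying privacy to the positive and negative parts of $Z_i$ gives
$$\mathbb EZ_i\le\mathbb EZ'+(e^\varepsilon-1)\mathbb E|Z'|+4\delta\sqrt d.$$

For the public samples, observe that for $l\ne i$, $\xi^l$ equals a function of $x^{-i}$ minus $x^i/(N-1+2\kappa)$. Hence $\mathbb E\langle\xi^i,\xi^l\rangle\le0$. Their total contribution is at most $\mathbb E\|\sum_{i\text{ public}}\xi^i\|\le\sqrt{md}$.

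Using $e^\varepsilon-1\le2\varepsilon$ and $n\delta\le1$, we obtain
$$\sum_{i\le N}\mathbb EZ_i\le Q:=6\sqrt{bn}+3n\varepsilon+5\sqrt{(m+1)d}.$$
By (1), $\mathbb E\langle\mu_N,\hat w\rangle\le Q/(2\kappa)$.

**Step 3: Pass from $\mu_N$ to $p$.** We have the martingale expansion
$$p-\mu_N=\sum_{t>N}\frac{x^t-\mu_{t-1}}{t+2\kappa}.$$
Given the first $N$ samples, $\langle p-\mu_N,w\rangle$ is therefore sub-Gaussian with variance proxy at most $1/(N+2\kappa)\le v$, for each fixed $w\in\mathcal W$. Given also the learner's coins, $\hat w$ takes at most $2^b$ values. Thus $\mathbb E\langle p-\mu_N,\hat w\rangle\le\sqrt{2bv}$.

Set $\kappa=100Q^2/d\ge1$. Since $b\le d/200$ and $v\ge1/(3\kappa)$,
$$\mathbb E\langle p,\hat w\rangle\le\sqrt{2bv}+\frac Q{2\kappa}\le0.2\sqrt{vd}.$$

**Step 4: Conclude.** The excess risk is $Y=(\|p\|-\langle p,\hat w\rangle)/\sqrt d$, and $\mathbb EY^2\le4v$. Since $\mathbb Ep_1^4\le3v^2$, Hölder's inequality gives
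$$\mathbb E\|p\|/\sqrt d\ge\mathbb E|p_1|\ge\sqrt{v/3}.$$
Hence $\mathbb EY\ge0.37\sqrt v$. If $\Pr[Y>0.1\sqrt v]$ were at most $0.01$, Cauchy–Schwarz would give $\mathbb EY\le0.3\sqrt v$, a contradiction. Therefore
$$\mathcal E_{\rm pop}(b)\gtrsim\frac{\sqrt d}Q\asymp\min\Big\{\frac1{\sqrt{m+1}},\ \frac{\sqrt d}{n\varepsilon+\sqrt{bn}}\Big\}.$$

Now regard all $n+m$ samples as public, and add one private sample that the learner ignores. The same bound gives $\mathcal E_{\rm pop}(b)\gtrsim1/\sqrt{n+m}$. The two bounds together prove the theorem. ∎

### B.2 Proof for Theorem 5

Take $\kappa=1$ and draw $N$ vectors $x^1,\dots,x^N$, which we call types. Let $N_0=\lfloor\sqrt{d/B}/60\rfloor\ge1$.

- **Population risk.** Set $N=N_0$ and $q=\min\{1/N,\ L/(8n\varepsilon)\}$. The distribution $P$ puts mass $q$ on the loss of each type, and the remaining mass on the zero loss.
- **Empirical risk.** Set $K=\min\{n,\lfloor L/(8\varepsilon)\rfloor\}\ge1$, $N=\min\{N_0,\lfloor n/K\rfloor\}$, and $q=K/n$. The dataset has $K$ copies of each type and is padded with zero losses.

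In both cases $Nq\gtrsim\min\{1,\sqrt{d/B}\cdot L/(n\varepsilon)\}$. The assignment of records to types is independent of the vectors. The number $K_i$ of records of type $i$ is either $\mathrm{Bin}(n,q)$ or equal to $nq$. Since $nq\varepsilon\le L/8$ and $Nq\le1$,
$$\mathbb Ee^{\varepsilon K_i}\le e^{L/4},\qquad\delta\sum_i\mathbb E\big[K_ie^{\varepsilon K_i}\big]\le e\,n\,\delta^{3/4}\le e/\sqrt n.$$

Let $w'$ be the output with the same hint after replacing all records of type $i$ by zero losses. Given the assignment, $x^{-i}$, and the learner's coins, $w'$ takes at most $2^b$ values. So the conditional probability that $\langle\xi^i,w'\rangle>t$ is at most $2^be^{-t^2/2}$. Group privacy, applied with the types and the assignment fixed, gives
$$\Pr[\langle\xi^i,\hat w\rangle>t]\le\min\{1,e^{B-t^2/2}\}+\delta\,\mathbb E\big[K_ie^{\varepsilon K_i}\big].$$
Integrating over $t\in[0,2\sqrt d]$ and summing over $i$,
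$$\sum_i\mathbb E\langle\xi^i,\hat w\rangle\le3N\sqrt B+6\sqrt{d/n}\le0.1\sqrt d.$$

Let $\bar x$ be the average of the types. By (1), $\bar x=\frac{N+1}{2N}\sum_i\xi^i$, so $\mathbb E\langle\bar x,\hat w\rangle\le0.1\sqrt d$. Also $\mathbb E\|\bar x\|\ge\sqrt d\,\mathbb E|p_1|=\sqrt d/2$.

The excess risk equals $NqY$, where $Y=(\|\bar x\|-\langle\bar x,\hat w\rangle)/\sqrt d\in[0,2]$. Since $\mathbb EY\ge0.4$, we have $\Pr[Y>0.2]\ge0.1$. ∎

### B.3 Proof for Proposition 6

Take a set $\mathcal V$ of at least $e^{d/8}$ unit vectors with pairwise distances at least $1$. Let $q=\min\{1,d/(64n\varepsilon)\}$. For $u\in\mathcal V$, let $P_u$ give the loss $-\langle u,w\rangle$ with probability $q$, and the zero loss otherwise. Excess risk below $q/8$ forces $\|\hat w-u\|<1/2$, and these balls are disjoint.

With probability at least $1/2$, at most $2nq$ records are nonzero. Compare such a dataset with the all-zero dataset by group privacy, and sum over the $2^b$ hints. The success probability, averaged over $u$, is at most
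$$\tfrac12+e^{2nq\varepsilon}\,2^b/|\mathcal V|\le\tfrac12+e^{-d/16}<0.99.\qquad∎$$

## Appendix C: The Polynomial-Time Learner

### C.1 Efficient Rounding with a Hint

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. For $d\ge C$, $r>0$, and $d^{1-c_1}\le b'\le d$, there are a polynomial-time encoder and decoder that share a random seed. Given $u\in\mathbb R^d$, the encoder computes a point $\tilde u$ and a message of at most $b'$ bits. For any fixed $u,v$ with $\|u-v\|\le r$, with probability at least $1-1/d$, the decoder recovers $\tilde u$ from $v$ and the message, and*
$$\|\tilde u-u\|\le Cr\sqrt{d\ln d/b'}.$$

*Proof.* Choose a power of two $t$ with $4d\le D:=t^2<16d$. Set $\eta^2=b'/(Cd\ln d)$. The seed includes a standard Gaussian matrix $M\in\mathbb R^{D\times d}$ and a uniform vector $\zeta\in[0,2]^D$.

**Step 1: Rounding.** Put $U=\eta Mu/r+\zeta$. Draw independent bits $S_j\sim\mathrm{Bernoulli}(\sin^2(\pi U_j/2))$, using the procedure in Step 3. Let $z_j$ be the integer of parity $S_j$ nearest to $U_j$, and set
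$$\tilde u=(r/\eta)M^+(z-\zeta).$$
We have $\|z-U\|\le\sqrt D$. The smallest singular value of $M$ is at least $\sqrt D/4$, except with probability $e^{-D/32}$. On that event $\|\tilde u-u\|\le4r/\eta$. It remains to communicate $z$.

**Step 2: The decoder's observation.** Suppose for now that the decoder knows $\|u-v\|$. It forms $V$ from $\eta Mv/r+\zeta$ by adding independent Gaussian noise of variance $\eta^2(1-\|u-v\|^2/r^2)$ to each coordinate. Then $\nu=V-U\sim\mathcal N(0,\eta^2I)$. The vectors $U\bmod2$ and $V\bmod2$ are each uniform and independent of $\nu$. In Steps 2–4, conditioning on $U$ or $V$ means conditioning on its value modulo $2$.

Consider one coordinate, and let $\theta=e^{-\pi^2\eta^2/2}$. Then $\Pr[S=1\mid V]=(1-\theta\cos\pi V)/2$. Expanding $\cos\pi(V-\nu)$ gives
$$\operatorname{Var}(\cos\pi U\mid V)=\tfrac12(1-\theta^2)^2\cos^2\pi V+\tfrac12(1-\theta^4)\sin^2\pi V.$$
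Bounding KL divergence by $\chi^2$ divergence, we get, in nats,
$$H(S\mid V)-H(S\mid U)\le\mathbb E\,\frac{\operatorname{Var}(\cos\pi U\mid V)}{1-\theta^2\cos^2\pi V}\le1-\theta^2\le\pi^2\eta^2.\tag{3}$$

**Step 3: Sampling after a polar transform.** Split the coordinates into $t$ blocks of length $t$. Within a block, let $Y_1,\dots,Y_t$ be Arıkan's invertible polar transform of the bits $S$. Define
$$p_j=\Pr[Y_j=1\mid U,Y_{<j}],\qquad q_j=\Pr[Y_j=1\mid V,Y_{<j}]=\mathbb E[p_j\mid V,Y_{<j}].$$
Successive cancellation computes these probabilities in polynomial time.

Using public uniform variables $\omega_j\in[0,1]$, the encoder sets $Y_j=\mathbf 1\{\omega_j\le p_j\}$. This gives $S$ the required law. A decoder that knows $Y_{<j}$ guesses $\mathbf 1\{\omega_j\le q_j\}$, and errs with probability $e_j=\mathbb E|p_j-q_j|$.

**Step 4: Few guesses are wrong.** Let $Z_j=2\mathbb E\sqrt{p_j(1-p_j)}$, and define $Z_j'$ likewise from $q_j$. One polarization step replaces such a parameter $Z$ by $Z^+=Z^2$ and $Z^-\le2Z-Z^2$. The corresponding conditional entropy, in bits, lies between $Z^2$ and $\log_2(1+Z)$ (Arıkan, 2010). We also have $1-(Z^-)^2\le(1-Z^2)^2$. This follows from Jensen's inequality, because the function $\sqrt{x^2+y^2-x^2y^2}$ defining $Z^-$ is convex in each variable on $[0,1]$.

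For $\psi(Z)=Z(1-Z^2)$, it follows that
$$\psi(Z^+)=\psi(Z)\,Z(1+Z^2),\qquad\psi(Z^-)\le\psi(Z)\,(2-Z)(1-Z^2).$$
The two multipliers have average $1-Z^2(1-Z)$. So the average of their square roots is below $1$ on $(0,1)$, and it equals $1/\sqrt2$ at both endpoints. By continuity it is at most $2^{-\gamma}$ for an absolute $\gamma\in(0,1/2]$. After $\log_2t$ steps,
$$\sum_j\sqrt{\psi(Z_j)}\le t^{1-\gamma},\qquad\sum_j\sqrt{\psi(Z_j')}\le t^{1-\gamma}.$$

Each index falls into one of three cases.

- If $Z_j\ge1/4$, then $e_j\le\mathbb E|2p_j-1|\le\sqrt{1-Z_j^2}\le2\sqrt{\psi(Z_j)}$.
- If $Z_j'\le3/4$, then $e_j\le2\mathbb E[q_j(1-q_j)]\le Z_j'/2\le\sqrt{\psi(Z_j')}$.
- Otherwise, $H(Y_j\mid V,Y_{<j})-H(Y_j\mid U,Y_{<j})\ge\frac9{16}-\log_2\frac54>\frac15$ bits.

These entropy differences are nonnegative for all $j$. By (3) and the chain rule, they sum to at most $15t\eta^2$ bits. Therefore
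$$\sum_je_j\le E:=3t^{1-\gamma}+75t\eta^2.$$

**Step 5: Correcting the guesses.** Decode bit $j$ of block $l$ in round $j+l$. There are fewer than $2t$ rounds. The bits in one round come from different blocks and have different indices $j$. The errors made using the true prefixes are thus independent within a round, with total mean at most $E$. By a Chernoff bound, every round has at most $2E$ errors, except with probability $2te^{-E/3}$.

For each round, the encoder sends a BCH syndrome that corrects $2E$ errors. It has $O(E\ln t)$ bits and can be decoded in polynomial time (Dodis et al., 2008). By induction on the rounds, the decoder recovers $Y$, and hence $S$.

Next, the decoder guesses $z_j$ to be the integer of parity $S_j$ nearest to $V_j$. This is wrong only if an integer of the opposite parity lies between $U_j$ and $V_j$. By the law of $S_j$, that has probability at most $\mathbb E[\pi^2\nu_j^2/4]\le3\eta^2$, independently across $j$. So, except with probability $d^{-2}$, there are at most $6D\eta^2$ wrong guesses and all $|\nu_j|<1$.

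On that event, $z_j$ is one of the two integers of parity $S_j$ adjacent to $V_j$. These two differ in the bit $\lfloor z_j/2\rfloor\bmod2$. One more syndrome, of $O(D\eta^2\ln D)$ bits, therefore determines $z$.

**Step 6: The unknown distance.** The decoder tries every added variance in $\eta^2\{0,d^{-3},2d^{-3},\dots,1\}$. For the closest value, the law of $\nu$ is within total variation $O(\sqrt D\,d^{-3})$ of the law analyzed above. The encoder appends an $O(\ln d)$-bit public universal hash of $z$. This rejects all wrong candidates except with probability $d^{-2}$.

The total failure probability is at most $1/d$. The message has $O((d^{1-\gamma/2}+d\eta^2)\ln d)$ bits, which is at most $b'$ for $c_1=\gamma/4$. ∎

### C.2 Proof for Theorem 7

We combine Lemma 4 with localization (Feldman et al., 2020) and sample-and-aggregate (Nissim et al., 2007). Take $c_0=c_1/2$. If $n\le R$, the output $0$ suffices. Otherwise form $R+1$ disjoint groups of $n'=\lfloor n/(R+1)\rfloor\gtrsim n\varepsilon/L$ records each. Set
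$$h=\lceil\log_2d\rceil,\qquad b'=\lfloor b/h\rfloor,\qquad\beta=400\sqrt{h/n'}.$$
Let $K=C\sqrt{d\ln d/b'}$ be the factor from Lemma 4. Put $\lambda_i=2^iK\beta$ and $r_i=\beta/\lambda_i$.

**The hint.** Start from $w_0=0$. For $i=1,\dots,h$, let
$$u_i=\arg\min_{w\in\mathcal W}\Big\{F(w)+\frac{\lambda_i}2\|w-w_{i-1}\|^2\Big\}.$$
Encode $u_i$ by Lemma 4, with radius $r_i$ and a fresh seed, and set $w_i=\tilde u_i$. The hint consists of the $h$ messages.

Except with probability $h/d$, we have $\|w_i-u_i\|\le Kr_i=2^{-i}$ for all $i$. Let $u_0$ minimize $F$, so that this inequality also holds for $i=0$. Optimality of $u_i$ gives
$$F(u_i)-F(u_{i-1})\le\frac{\lambda_i}2\|u_{i-1}-w_{i-1}\|^2\le2^{1-i}K\beta.$$
The projection of $w_h$ onto $\mathcal W$ therefore has excess risk at most $2K\beta+1/d$. Since $n\varepsilon\le d$ and $b\le d$, this is $O(\sqrt{dL/(bn\varepsilon)}\ln^{3/2}d)$.

**The learner.** Each group reconstructs $w_1,\dots,w_h$ in turn. Let $v_i$ minimize the group's empirical loss plus $\frac{\lambda_i}2\|w-w_{i-1}\|^2$ over $\mathcal W$.

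The true center $w_{i-1}$ is independent of the data. By stability of regularized minimization (Shalev-Shwartz et al., 2009), $v_i$ has expected suboptimality at most $2/(\lambda_in')$ for the objective defining $u_i$. Strong convexity gives $\mathbb E\|v_i-u_i\|^2\le4/(\lambda_i^2n')$. Hence $\|v_i-u_i\|\le r_i/2$, except with probability $10^{-4}/h$.

The group computes $v_i$ to within $r_i/2$ by the proximal subgradient method, which takes polynomial time. It then runs the decoder of Lemma 4. The decoder's input, computed from the true center, is independent of the seed for phase $i$. So each group recovers $w_h$ except with probability $10^{-4}+h/d$.

For a point $w$, let $\Delta_w$ be the number of groups whose final answer is not $w$. These scores satisfy the hypotheses of Lemma 1. The learner applies that release step and projects the result onto $\mathcal W$, so it is $(\varepsilon,\delta)$-DP for every hint and seed.

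By Markov's inequality, $\Delta_{w_h}\le R/8$ except with probability $0.004$. The total failure probability is at most $h/d+0.004+\sqrt\delta\le0.01$. ∎
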